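# A Strong Szegő Theorem on the Real Line and the Conserved Energy of Natural Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove an exact identity for every probability distribution $p$ on the line with infinite support and finite moments. One side is an explicit sum over the recurrence coefficients of the orthogonal polynomials of $p$. The other is the squared $H^{1/2}$ seminorm of $\ln(p/\phi)$, where $\phi$ is the standard Gaussian. This determines the spectral measures of all Jacobi matrices that are Hilbert–Schmidt perturbations of the Hermite matrix. We obtain a similar characterization around every weight $e^{-V}$ with $V$ locally Lipschitz and $V''\asymp|x|^{\alpha-2}$ at infinity, $\alpha>1$. In a moving frame, the sum is conserved by the flow of minimum relative entropy distributions, that is, by natural selection. For priors on which it is finite, we deduce convergence to the Gaussian, construct a strict Lyapunov function, and show that no nonconstant Lyapunov function is continuous in relative entropy at the Gaussian.

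## Introduction

The relative entropy $D(p\Vert q)=\int p\ln(p/q)$ quantifies the information needed to pass from a distribution $q$ to a distribution $p$. Jaynes' rule [1] updates a prior by minimizing this quantity under constraints. When the mean is constrained, it turns a prior $p$ into one of the tilted distributions

$$p_t(x)\propto e^{tx}p(x).\tag{1}$$

The same formula gives the distribution of fitness after a time $t$ of natural selection.

Let $g_t$ be $p_t$ rescaled to zero mean and unit variance. For regular thin-tailed priors, $g_t$ tends to the standard Gaussian $\phi$; Balkema, Klüppelberg and Resnick gave sufficient conditions and found all possible limits [2]. Smerlak [3] viewed this convergence as an $H$ theorem for evolution. He observed that $g_t$ obeys a transport equation, asked how such an equation can be dissipative, and proposed to look for a Lyapunov function. The tail asymptotics assumed in [3] do not by themselves force convergence: for $p\propto e^{\cos x}\phi(x)$, the shape $g_t$ is periodic and never Gaussian.

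Here we show that around the Gaussian the flow has an exactly conserved energy, and that the apparent dissipation is the escape of this energy to moments of ever higher order. The energy has two expressions, one in terms of the moments of $p$ and one in terms of its density. Our main theorem is that they are always equal.

This equality also solves a problem in spectral theory. On the circle, the strong Szegő theorem of Ibragimov and Golinskii characterizes the measures with log-density in $H^{1/2}$ through their recurrence coefficients [4, 5], and Ryckman proved a version on an interval [6]. Killip and Simon characterized the Hilbert–Schmidt perturbations of the constant Jacobi matrix [7]; see [8] for further sum rules. These results concern bounded operators. For the Hermite matrix and similar unbounded matrices, the results we know give sufficient conditions for absolute continuity, under summability or bounded variation hypotheses [9, 10], or determinant asymptotics for smooth perturbations of a classical weight [11]. We obtain conditions that are necessary and sufficient, with no prior assumption on the perturbed measure beyond the existence of its Jacobi matrix.

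## Main result

Let $\mathcal P$ be the set of probability distributions on $\mathbb R$ with infinite support and finite moments of all orders. We use the same letter for a distribution and its density. The orthonormal polynomials of $p\in\mathcal P$ satisfy

$$xP_n=a_{n+1}P_{n+1}+b_nP_n+a_nP_{n-1}\qquad(n\ge0),$$

with $a_0=0$ and $a_n>0$ for $n\geq 1$. The *Jacobi matrix* $J(p)$ is the symmetric tridiagonal matrix with diagonal $(b_n)$ and off-diagonal $(a_n)$. The sequence $b_0,a_1,b_1,\dots$ encodes the successive moments: $b_0$ is the mean, $a_1$ the standard deviation, and $(b_1-b_0)/a_1$ the skewness. The Gaussian gives the Hermite matrix, $a_n=\sqrt n$, $b_n=0$.

Define the *energy* of $p$ as the sum of nonnegative terms

$$\mathcal E(p)=\frac12\sum_{n\ge0}b_n^2+\sum_{n\ge1}\Big(a_n^2-n-n\ln\frac{a_n^2}{n}\Big).$$

Let $\mathcal H$ be the space of real measurable functions, modulo constants, for which

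$$\|u\|^2=\frac1{4\pi^2}\iint\Big(\frac{u(x)-u(y)}{x-y}\Big)^2dx\,dy<\infty .$$

This norm is invariant under translations and dilations.

**Theorem 1.** *For every $p\in\mathcal P$,*

$$\mathcal E(p)=\tfrac12\,\big\|\ln(p/\phi)\big\|^2,\tag{2}$$

*where the right side is $+\infty$ unless $p$ has an almost everywhere positive density. In particular,*

$$\sum_n b_n^2+\sum_n(a_n-\sqrt n)^2<\infty\iff p=e^u\phi\ \text{ with } u\in\mathcal H .$$

Thus every Jacobi matrix that differs from the Hermite matrix by a Hilbert–Schmidt operator has purely absolutely continuous spectrum. In the Killip–Simon theorem, by contrast, singular parts are allowed.

The characterization extends to every tail exponent $\alpha>1$. We write $A\asymp B$ when $A/B$ lies between two positive constants.

**Theorem 2.** *Let $\alpha>1$, and let $q=e^{-V}$ be a probability density. Assume that $V$ is locally Lipschitz and that, outside a compact set, $V$ is $C^2$ with $V''\asymp|x|^{\alpha-2}$. Let $a_n^0,b_n^0$ be the entries of $J(q)$. Then $p\in\mathcal P$ has the form $e^uq$ with $u\in\mathcal H$ if and only if*

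$$\sum_{n\ge0}(n+1)^{1-2/\alpha}\big[(a_n-a_n^0)^2+(b_n-b_n^0)^2\big]<\infty.\tag{3}$$

As in [4, 7], we first perturb finitely many entries and then use semicontinuity. There are two new steps. We identify the gradient of $\|u\|^2$ with the expressions in Freud's equations [12], and we prove that finite perturbations are dense in $\mathcal H$.

We begin with a reduction. The function $V$ is convex and superlinear at both ends, so for large $R$

$$V'(-R)<\frac{V(R)-V(-R)}{2R}<V'(R).$$

We can therefore redefine $V$ on $[-R,R]$ to make it $C^2$ with $V''>0$. The change is Lipschitz with compact support, so it lies in $\mathcal H$. Both conditions in Theorem 2 are equivalence relations between $p$ and $q$. Hence we may assume from now on that

$$V\in C^2(\mathbb R),\qquad V''(x)\asymp(1+|x|)^{\alpha-2}\quad\text{on }\mathbb R.\tag{4}$$

This includes $q=\phi$. We write $J^0=J(q)$ and denote the orthonormal polynomials of $q$ by $Q_n$.

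### The space $\mathcal H$

Put $U(\theta)=u(\tan(\theta/2))$. This change of variable carries the uniform measure on the circle to the Cauchy distribution $\kappa=1/[\pi(1+x^2)]$, and Douglas' formula gives $\|u\|^2=\sum_{k\in\mathbb Z}|k||\hat U_k|^2$. So $\mathcal H$ is a Hilbert space. With the normalization $\int u\,d\kappa=0$, it embeds compactly in $L^2(\kappa)$.

Smooth functions that are constant near $\theta=\pi$ are dense in $H^1$ of the circle, so $C_c^\infty(\mathbb R)$ is dense in $\mathcal H$. For $u\in L^2(\mathbb R)$ and $\hat u(k)=\int e^{-ikx}u\,dx$, Plancherel's theorem gives

$$\|u\|^2=\frac1{4\pi^2}\int|k|\,|\hat u(k)|^2dk.\tag{5}$$

We also use the Lebedev–Milin inequality [13], which in these variables reads

$$\ln\int e^u\,d\kappa\le\int u\,d\kappa+\tfrac12\|u\|^2.\tag{6}$$

**Lemma 1.** *For $u\in\mathcal H$, the distribution $p[u]\propto e^uq$ has all exponential moments, and so is determined by its Jacobi matrix. If $u_j\to u$ weakly in $\mathcal H$, then $\int e^{s|x|}\,|p[u_j]-p[u]|\,dx\to0$ for every $s$, and $J(p[u_j])\to J(p[u])$ entrywise.*

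*Proof.* Normalize all functions to have $\kappa$-mean zero. Then $u_j\to u$ in $L^2(\kappa)$. By (6) the functions $e^{u_j}$ are bounded in $L^2(\kappa)$, so they converge to $e^u$ in $L^1(\kappa)$. The claims follow because $e^{s|x|}q\le C_s\kappa$, and because each entry of a Jacobi matrix is a continuous function of finitely many moments. ∎

### Finite perturbations

Let $\mathcal J_N$ be the set of Jacobi matrices that agree with $J^0$ except possibly in $b_0,\dots,b_N$ and $a_1,\dots,a_N$. It is an open convex subset of $\mathbb R^{2N+1}$. We write $\Delta=J-J^0$.

**Lemma 2.** *Every $J\in\mathcal J_N$ is the Jacobi matrix of a distribution $p=p[u_J]$, where $J\mapsto u_J$ is a $C^1$ map into $H^1(\mathbb R)$. For real $v\in H^1(\mathbb R)$, the inner product of $\mathcal H$ satisfies*

$$\Big\langle v,\frac{\partial u_J}{\partial b_n}\Big\rangle=\int v'P_n^2\,p,\qquad \Big\langle v,\frac{\partial u_J}{\partial a_n}\Big\rangle=2\int v'P_{n-1}P_n\,p.\tag{7}$$

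*Proof.* For real $h\in H^1\cap L^1$, consider the Cauchy transform

$$\mathcal Ch(z)=\int\frac{h(y)}{y-z}\,dy=i\int_0^\infty\hat h(k)e^{ikz}dk\qquad(\operatorname{Im}z>0).$$

It extends continuously to the real line, with boundary values in $H^1$. There $\operatorname{Im}\mathcal Ch=\pi h$, and $\operatorname{Re}\mathcal Ch$ has Fourier transform $i\pi\operatorname{sgn}(k)\hat h$. By (5),

$$\langle v,\operatorname{Re}\mathcal Ch\rangle=-\tfrac12\int v'h.\tag{8}$$

Since $q$ is determined by its moments, $J^0$ is essentially self-adjoint on finite sequences, and hence so is $J$. The spectral measure $p$ of its first basis vector has Jacobi matrix $J$. The resolvent has entries $G_{jk}(z)=\int P_jP_k\,(y-z)^{-1}dp(y)$. Applying orthogonality to the polynomial $(P_j(y)-P_j(z))/(y-z)$ gives

$$G_{jk}=P_j(z)\,G_{0k}\quad(j\le k),\qquad G_{n-1,n}=P_n(z)\,G_{0,n-1}+1/a_n.\tag{9}$$

The same relations hold for $G^0_{jk}=\mathcal C(Q_jQ_kq)$.

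Let $G$ and $G^0$ denote the blocks with indices at most $N$, and put $f=\det(1+\Delta G^0)$. For $\operatorname{Im}z>0$, the resolvent identity shows that $f\ne0$ and

$$G=G^0(1+\Delta G^0)^{-1}.\tag{10}$$

We claim that $f$ has no real zero either. Suppose that $\xi+\Delta G^0(x)\xi=0$ with $\xi\in\mathbb C^{N+1}$, and set $\eta_j=\sum_{k\le N}G^0_{jk}(x)\xi_k$ for all $j\ge0$. Then $(J^0-x)\eta=\xi=-\Delta\eta$, so $(J-x)\eta=0$. The number $\xi^*\eta=-\eta^*\Delta\eta$ is real, while its imaginary part is $\pi q(x)|\sum_k\xi_kQ_k(x)|^2$. Thus $\sum_k\xi_kQ_k(x)=0$, and (9) gives $\eta_j=0$ for $j\ge N$. Solving the recurrence backwards gives $\eta=0$, so $\xi=0$.

By (10), $G$ therefore extends continuously to the real line. It follows that $p$ has a density and that $\operatorname{Im}G_{0n}=\pi P_np$. Differentiating with respect to an entry of $J$ gives $\partial G=-G(\partial\Delta)G$ and $\partial f/f=\operatorname{Tr}(G\,\partial\Delta)$. Take the imaginary part of the $00$ entry and use (9):

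$$\frac{\partial p}{\partial b_n}=-2p\operatorname{Re}G_{nn},\qquad \frac{\partial p}{\partial a_n}=-4p\operatorname{Re}G_{n-1,n}+\frac{2p}{a_n}.$$

Consequently $p\,|f|^2\prod_{n=1}^Na_n^{-2}$ does not depend on $J$. This proves that $p=p[u_J]$ with $u_J=-\ln|f|^2$.

The space $H^1$ is an algebra, so $f-1$ is a polynomial in the entries of $\Delta$ with coefficients in $H^1$. Also $|f|$ is bounded below on $\mathbb R$, locally uniformly in $J$. Hence $J\mapsto u_J$ is $C^1$ into $H^1$, with partial derivatives $-2\operatorname{Re}G_{nn}$ and $-4\operatorname{Re}G_{n-1,n}$. Now (7) follows from (8). ∎

Since $p'=(u_J'-V')p$, integration by parts gives, for every polynomial $\Pi$,

$$\int u_J'\,\Pi\,p=\int(V'\Pi-\Pi')\,p.\tag{11}$$

Orthogonality gives $\int(P_n^2)'p=0$ and $\int(P_{n-1}P_n)'p=n/a_n$. Write $V'(J)_{jk}=\int V'P_jP_k\,p$. Taking $v=u_J$ in (7), we find

$$\frac{\partial}{\partial b_n}\frac{\|u_J\|^2}2=V'(J)_{nn},\qquad \frac{\partial}{\partial a_n}\frac{\|u_J\|^2}2=2V'(J)_{n-1,n}-\frac{2n}{a_n}.\tag{12}$$

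Both expressions vanish at $J^0$, where $u_J=0$; these are Freud's equations. Formally, (12) is the gradient of $\operatorname{Tr}V(J)-2\sum n\ln a_n$, a functional familiar from tridiagonal random matrix models [14].

Integrate (12) along $J_\tau=J^0+\tau\Delta$, subtracting the vanishing value at $\tau=0$. With $\rho_n=a_n/a_n^0$, this gives

$$\tfrac12\|u_J\|^2=B(J)+2\sum_{n\geq1} n\,(\rho_n-1-\ln\rho_n),\tag{13}$$

where

$$B(J)=\int_0^1\operatorname{Tr}\big(\Delta\,[V'(J_\tau)-V'(J^0)]\big)\,d\tau .$$

### Density of finite perturbations

**Lemma 3.** *The set $\mathcal M=\{u_J:J\in\bigcup_N\mathcal J_N\}$ is norm dense in $\mathcal H$.*

*Proof.* Fix $v\in C_c^\infty$. The function $J\mapsto\|u_J-v\|$ attains its minimum on $\mathcal J_N$. Indeed, a minimizing sequence has a subsequence along which $u_J$ converges weakly. By Lemma 1 the matrices converge entrywise to a Jacobi matrix, which lies in $\mathcal J_N$, and $J\mapsto u_J$ is continuous.

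Let $u_N$ be a minimizer. Comparison with $J^0$ gives $\|u_N-v\|\le\|v\|$. By (7), the first-order conditions read

$$\int(u_N'-v')\,\Pi\,p[u_N]=0$$

for $\Pi=P_n^2$ with $0\le n\le N$ and for $\Pi=P_{n-1}P_n$ with $1\le n\le N$. These polynomials have degrees $0,1,\dots,2N$. By (11), it follows that

$$\int\big(\Pi'+(v'-V')\Pi\big)\,p[u_N]=0\qquad\text{whenever }\deg\Pi\le2N.$$

Let $u$ be a weak limit point of $(u_N)$. By Lemma 1, $p=p[u]$ satisfies the last identity for all polynomials. It has all exponential moments, so the identity also holds for $\Pi=e^{ikx}$. Thus $p'=(v'-V')p$ in the sense of distributions, and $p\propto e^{v-V}$. We conclude that $u_N\to v$ weakly.

To pass to norm convergence, let $\delta(v)=\operatorname{dist}(v,\mathcal M)^2=\lim_N\|u_N-v\|^2$. For $w\in C_c^\infty$, weak convergence makes the cross term vanish in

$$\delta(v+w)\le\lim_N\|u_N-v-w\|^2=\delta(v)+\|w\|^2.$$

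This holds for all $v,w\in C_c^\infty$. Going from $0$ to $v$ in $m$ equal steps gives $\delta(v)\le\delta(0)+\|v\|^2/m$. Since $\delta(0)=0$, we get $\delta(v)=0$. ∎

### Proof of Theorem 1

For $q=\phi$ we have $B(J)=\frac12\operatorname{Tr}\Delta^2=\frac12\sum b_n^2+\sum(a_n-\sqrt n)^2$. Moreover,

$$(a_n-\sqrt n)^2+2n(\rho_n-1-\ln\rho_n)=a_n^2-n-n\ln(a_n^2/n).\tag{14}$$

So (13) is exactly (2) for finite perturbations.

Let $p=p[u]$ with $u\in\mathcal H$. By Lemma 3, choose $u_j\in\mathcal M$ converging to $u$ in norm. Lemma 1 and Fatou's lemma give

$$\mathcal E(p)\le\liminf_j\mathcal E(p[u_j])=\tfrac12\|u\|^2 .$$

Conversely, let $p\in\mathcal P$ have finite energy. Let $J_N\in\mathcal J_N$ have the same entries $b_0,\dots,b_N,a_1,\dots,a_N$ as $J(p)$. Then $\frac12\|u_{J_N}\|^2\le\mathcal E(p)$, so there is a weak limit point $u$ with $\frac12\|u\|^2\le\mathcal E(p)$. By Lemma 1, $J(p[u])=J(p)$ and hence $p=p[u]$. This proves (2).

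The last assertion follows from (14), since $n(\rho_n-1)^2=(a_n-\sqrt n)^2$ and $\rho-1-\ln\rho\asymp(\rho-1)^2$ near $\rho=1$. ∎

### Proof of Theorem 2

Put $r_n=(n+1)^{1/\alpha}$. Call a Jacobi matrix *$K$-bounded* if $a_n+|b_n|\le Kr_n$ for all $n$. Suppose that $J(p)$ is $K$-bounded and that $\Xi$ is a linear combination of $P_n,P_{n+1},P_{n+2}$. Then

$$\int(1+|x|)^s\,\Xi^2p\le C_{s,K}\,r_n^s\int\Xi^2p\qquad(s\ge0).\tag{15}$$

For even integers $s$ this follows from the recurrence, and for other $s$ from Hölder's inequality.

**Lemma 4.** *For every $M$ there is $K$ such that $J(p[u])$ is $K$-bounded whenever $\|u\|\le M$. Moreover $a_n^0\asymp r_n$ for $n\geq1$.*

*Proof.* Write $p=e^uq/Z$ with $\int u\,d\kappa=0$. By (6), the integrals $\int e^{\pm u}d\kappa$ are bounded in terms of $M$, and so are $Z$ and $1/Z$. Let $r=r_n$. Since $V\le C(n+1)$ on $[-r,r]$,

$$\Big(\int_{-r}^r|P_n|\Big)^2\le\int_{-r}^r\frac{dx}{p}\le e^{C(n+1)}.$$

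Expand $P_n(ry)$ in Legendre polynomials $L_k(y)$. These satisfy $|L_k|\le1$ on $[-1,1]$ and $|L_k(y)|\le(2|y|)^k$ outside. We obtain $P_n(ry)^2\le e^{C(n+1)}y^{2n}$ for $|y|\ge1$. With $x=ry$ and $V\ge c|x|^\alpha-C$, it follows that

$$x^2(1+x^2)P_n(x)^2q(x)\le\exp\big[(n+1)(C+4\ln|y|-c|y|^\alpha)\big].$$

The right side is at most $1$ for $|y|\ge y_0(M)$. Therefore

$$a_n^2+b_n^2\le\int x^2P_n^2\,p\le y_0^2r^2+\frac\pi Z\int e^ud\kappa ,$$

which proves the first claim. For the second, Freud's equation and (15) give $n/a_n^0=\int V'Q_{n-1}Q_n\,q\le Cr_n^{\alpha-1}$. ∎

We need two further estimates for the reference weight. Let $\Xi$ be a linear combination of $Q_n,Q_{n+1},Q_{n+2}$ with $\int\Xi^2q=1$. Then

$$\int(1+|y|)^s\,\Xi^2q\ \ge\ c_s\,r_n^s\qquad(s\ge0),\tag{16}$$

$$\int(1+|y|)^s\,\Xi^2q\ \le\ C_s\,r_n^s\qquad(-1<s<0).\tag{17}$$

To prove (16), consider the coefficients of $Q_{n+1},Q_{n+2},Q_{n+3}$ in $y\Xi$. They are obtained from those of $\Xi$ by a triangular matrix with entries $O(r_n)$ and diagonal entries $\asymp r_n$. Hence $\int y^2\Xi^2q\ge cr_n^2$. By (15) with $s=4$ and the Paley–Zygmund inequality, the distribution $\Xi^2q$ gives mass at least $c'$ to $\{|y|\ge c'r_n\}$. This implies (16).

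For (17) we use the bound of Levin and Lubinsky [15, Theorem 1.17],

$$\sup_{n\geq1}\ \sup_y\ Q_n(y)^2q(y)\,\big|(y-m_n^-)(m_n^+-y)\big|^{1/2}<\infty .$$

Here $m_n^\pm$ are the Mhaskar–Rakhmanov–Saff numbers, which under (4) are of order $\pm r_n$. The hypotheses of their class $\mathcal F(C^2)$ hold once the minimum of $V$ is moved to the origin and subtracted. Indeed, then $V''>0$, the ratio $xV'/V$ lies between two constants larger than $1$, and $VV''\le CV'^2$. Thus $Q_n^2q\le C/r_n$ on $|y|\le cr_n$. Splitting the integral at $|y|=cr_n$ gives (17). This estimate is needed only when $\alpha<2$.

**Lemma 5.** *Let $\Sigma(J)$ denote the sum in (3). For $K$-bounded $J\in\bigcup_N\mathcal J_N$ we have $B(J)\asymp\Sigma(J)$, with constants depending only on $K$ and $V$.*

*Proof.* Fix $\tau\in[0,1]$, and let $p$ and $P_j$ belong to $J_\tau$. After enlarging $K$, this matrix is $K$-bounded. For a real tridiagonal matrix $X$ with finitely many nonzero entries, set $X(x,y)=\sum X_{jk}P_j(x)Q_k(y)$ and

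$$I_s(X)=\iint(1+|x|+|y|)^sX(x,y)^2\,dp(x)\,dq(y),\qquad N_s(X)=\sum_{j,k}r_k^sX_{jk}^2 .$$

We first show that $I_s\asymp N_s$ for $s>-1$. Integrating $X(x,y)^2$ in one variable leaves a sum, over rows or columns, of squares of combinations of three consecutive polynomials. Hence (15) and (16) give both bounds for $s\ge0$, and (17) gives the upper bound for $s<0$. For the remaining bound, let $s<0$ and $Y_{jk}=r_k^sX_{jk}$. By Cauchy–Schwarz,

$$N_s(X)^2=\Big(\iint XY\,dp\,dq\Big)^2\le I_s(X)\,I_{-s}(Y)\le C\,I_s(X)\,N_s(X).$$

Next, for $h\in C^1$ with polynomially bounded derivative,

$$\operatorname{Tr}\big(\Delta[h(J_\tau)-h(J^0)]\big)=\tau\iint\frac{h(x)-h(y)}{x-y}\,\Delta(x,y)^2\,dp(x)\,dq(y).\tag{18}$$

For $h=x^m$ this follows from $J_\tau^m-(J^0)^m=\tau\sum_iJ_\tau^i\,\Delta\,(J^0)^{m-1-i}$. In general, each side is the integral of $h'$ against a signed measure with all exponential moments. These two measures have the same moments, so they coincide.

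Finally, (4) and $\alpha>1$ imply that the average of $V''$ between $x$ and $y$ is $\asymp(1+|x|+|y|)^{\alpha-2}$. So for $h=V'$, the right side of (18) is $\asymp\tau I_{\alpha-2}(\Delta)\asymp\tau\,\Sigma(J)$. Integrate over $\tau$. ∎

We can now finish the proof. Let $p=p[u]$, and choose $u_{J_j}\in\mathcal M$ converging to $u$ in norm. By Lemma 4 the matrices $J_j$ are $K$-bounded for a single $K$. Lemma 5 and (13) give $\Sigma(J_j)\le C\|u_{J_j}\|^2$. Lemma 1 and Fatou's lemma then give (3).

Conversely, assume (3). Then $J(p)$ and its truncations $J_N\in\mathcal J_N$ are $K$-bounded for a single $K$. Since $a_n^0\asymp r_n$, we also have $\sum n(\rho_n-1)^2<\infty$, and hence $\sum n(\rho_n-1-\ln\rho_n)<\infty$. By (13) and Lemma 5, the norms $\|u_{J_N}\|$ are bounded. Any weak limit point $u$ satisfies $p=p[u]$ by Lemma 1. ∎

## Representation as a Toda chain

It is classical [16] that under the tilt (1) the Jacobi matrix solves the Toda equations,

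$$\frac{d}{dt}a_n^2=a_n^2\,(b_n-b_{n-1}),\qquad \frac{d}{dt}b_n=a_{n+1}^2-a_n^2 .$$

Regard $b_n-t$ as the velocity of particle $n$ and $a_n^2$ as the force carried by bond $n$. Each particle then feels a constant external force $-1$, so this is a semi-infinite chain under gravity. The Gaussian is its static equilibrium, in which bond $n$ carries the weight of $n$ particles. The quantity $\mathcal E$ is the mechanical energy above this equilibrium.

Theorem 1 identifies the whole finite-energy phase space of the chain with $\mathcal H$. In this coordinate the motion is a translation. Indeed, if $p=e^u\phi$ and $\tilde p_t(x)=p_t(x+t)$, then

$$\tilde p_t(x)\propto e^{u(x+t)}\phi(x).\tag{19}$$

**Theorem 3.** *Let $E=\mathcal E(p)<\infty$, and let $\sigma_t$ be the standard deviation of $p_t$.*

1. *$\mathcal E(\tilde p_t)=E$ for all real $t$.*
2. *As $t\to+\infty$ and as $t\to-\infty$, every term of the sum $\mathcal E(\tilde p_t)$ tends to zero, and $D(g_t\Vert\phi)\to0$.*
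3. *For an absolute constant $C$,*
$$\int_{-\infty}^\infty\sigma_t\,D(g_t\Vert\phi)\,dt\le CEe^{CE}.$$

*Proof.* Part 1 follows from (2), (19) and the translation invariance of the norm.

The translates $u(\cdot+t)$ tend weakly to zero in $\mathcal H$. For $C_c^\infty$ functions this follows from (5) and the Riemann–Lebesgue lemma, and it extends by density. Lemma 1 then gives the first claim of part 2.

Let $v_t$ be $u(\cdot+t)$ minus its mean under $\phi$, so that $\int e^{v_t}\phi\ge1$. The Gaussian closest to $\tilde p_t$ in relative entropy is the one with the same mean and variance. Therefore

$$D(g_t\Vert\phi)\le D(\tilde p_t\Vert\phi)\le\int v_t(e^{v_t}-1)\,\phi\le\|v_t\|_{L^4(\phi)}^2\,\big\|e^{|v_t|}\big\|_{L^2(\phi)}.$$

Since $\phi\le C\kappa$, the means of $u(\cdot+t)$ under $\phi$ and under $\kappa$ differ by at most $C\|u\|$. By (6), the last factor is thus at most $Ce^{CE}$. Weak convergence gives $v_t\to0$ in $L^2(\phi)$, and the exponential bound upgrades this to $L^4(\phi)$. This proves part 2.

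For part 3, first take $u\in C_c^\infty$. The Fourier transform in $t$ of $\phi^{1/4}v_t$ is

$$\hat u(k)\,\phi(x)^{1/4}\big(e^{ikx}-e^{-k^2/2}\big).$$

As a function of $x$, it has squared norm at most $C|k||\hat u(k)|^2$ in the inhomogeneous space $H^{1/2}(\mathbb R)$. This space embeds in $L^4(\mathbb R)$, so Plancherel's theorem gives

$$\int\|v_t\|_{L^4(\phi)}^2\,dt\le C\|u\|^2=2CE .$$

The bound extends to all $u\in\mathcal H$ by density and Fatou's lemma. Finally, part 1 and (14) give $\sigma_t\le1+\sqrt E$. ∎

This accounts for the attractor of the transport equation in [3], for priors of finite energy. No energy is lost. It leaves every finite part of the chain, and so becomes invisible to any fixed number of moments.

## Applications

### Driven Brownian particle

Consider an overdamped particle at temperature $T$ in a harmonic trap of stiffness $k$, subject to a constant force $F$ and a perturbing potential $W\in\mathcal H$. The potential $W$ may be rough and unbounded. In equilibrium, the law of $\sqrt{k/T}\,(x-F/k)$ has energy exactly $\|W\|^2/(2T^2)$, for every force and every stiffness. Keeping only the first two terms of the sum gives

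$$\frac{k}{2T}\Big(\langle x\rangle-\frac Fk\Big)^2+s-1-\ln s\le\frac{\|W\|^2}{2T^2},\qquad s=\frac{k\operatorname{Var}(x)}{T}.$$

This inequality is sharp for every prescribed mean and positive variance: equality holds when only $b_0$ and $a_1$ are perturbed.

More generally, prescribe the first $m$ moments of some member of $\mathcal P$. By (2), exactly one distribution with these moments minimizes $\|\ln(p/\phi)\|$. It is obtained by keeping the first $m$ of the parameters $b_0,a_1,b_1,\dots$ and giving the others their Gaussian values.

Anharmonic traps are covered by Theorem 2. The Mexican hat potential $x^4-x^2$ simulated in [3] corresponds to $\alpha=4$.

### Natural selection

Now let $p_t$ be a distribution of fitness. The first Toda equation, $\dot b_0=a_1^2$, is Fisher's fundamental theorem. Call $g$ a *finite-energy shape* if it is the standardization of some $p$ with $\mathcal E(p)<\infty$. By Theorem 3, selection preserves this class. On it, the question of [3] has the following answer, in which $S$ denotes the Gibbs entropy.

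**Corollary.** *(a) The functional*

$$\mathcal L(g)=\int_0^\infty\sigma_s\,D(g_s\Vert\phi)\,ds,$$

*computed from any prior of shape $g$, is finite on finite-energy shapes. Along each of their non-Gaussian orbits it decreases strictly to zero, with*

$$\frac{d}{dt}\mathcal L(g_t)=-\sigma_t\,[S(\phi)-S(g_t)].$$

*(b) Let $\Lambda$ be a real functional on finite-energy shapes that is monotone along every orbit. If $\Lambda(g)\to\Lambda(\phi)$ whenever $D(g\Vert\phi)\to0$, then $\Lambda$ is constant.*

*Proof.* An increasing affine change of the fitness variable leaves $\sigma_s\,ds$ unchanged, so $\mathcal L$ depends only on the shape. It is finite by Theorem 3, and $\mathcal L(g_t)=\int_t^\infty\sigma_sD(g_s\Vert\phi)\,ds$. The integrand is continuous, and $D(g_s\Vert\phi)=S(\phi)-S(g_s)$. If it vanishes at one time, then the prior is Gaussian. This proves (a).

In (b), Theorem 3 shows that the monotone function $\Lambda(g_t)$ tends to $\Lambda(\phi)$ as $t\to+\infty$ and as $t\to-\infty$. It is therefore equal to $\Lambda(\phi)$ at all times. ∎

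The failure of entropy to be monotone, seen numerically in [3], is thus shared by every nonconstant functional on this class with the same continuity at the Gaussian.

## Conclusion

The $H^{1/2}$ distance between the log-densities of a distribution and of the Gaussian can be read off exactly from its Jacobi matrix. Half its square is the conserved energy of the minimum relative entropy flow. When this energy is finite, the flow converges to the Gaussian by dispersing it.

We have not treated exponential tails ($\alpha=1$), nor the gamma distributions, which are the other possible limits of the flow [2]. It would also be interesting to study the chain at positive temperature. Identity (2), together with the theorem of Chhaibi and Najnudel on the circle [17], suggests that its thermal states correspond to Gaussian multiplicative chaos on the line.
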